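# The Critical Dimension d − 2/3 for Regularized Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total variation denoising is often carried out with the penalty $\int\sqrt{|\nabla u|^2+\beta^2}$, $\beta>0$. We show that this model has a sharp smoothing threshold in every dimension $d$. For bounded data of bounded variation, the singular part of the derivative of the minimizer is carried by a set of zero $(d-\frac23)$-dimensional Hausdorff measure, and this exponent is optimal. For exact data which are the sum of a Lipschitz function and a $BV$ function of one smooth coordinate, we compute the limit of the error in the $BV$ norm as the weight of the penalty tends to zero with $\beta$ fixed. This covers all one-dimensional $BV$ signals. Finally, bounded data which are Hölder continuous with exponent greater than $\frac13$ have minimizers of class $C^2$ in the interior. At the exponent $\frac13$ we find the critical Hölder constant.

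## 1 Introduction

Let $z$ be a bounded image on a domain $\Omega\subset\mathbb R^d$. The subject of this paper is the minimizer $u=u_\alpha$ of

$$\frac12\|u-z\|^2_{L^2(\Omega)}+\alpha J_\beta(u), \tag{1.1}$$

where

$$J_\beta(u):=\int_\Omega\sqrt{|\nabla u|^2+\beta^2}\,dx+|D^su|(\Omega). \tag{1.2}$$

Here $Du=\nabla u\,dx+D^su$, and the singular part $D^su$ is the sum of a jump part and a Cantor part $D^cu$. We write $J=J_0$ for the total variation.

The case $\beta=0$ is the model of Rudin, Osher and Fatemi [20]. A positive $\beta$ makes the integrand differentiable [1]. Dobson and Scherzer [8] proved, for a stabilized version of (1.1), convergence of the minimizers in $L^2$ and convergence of the values of the penalty. They pointed out that the total variation of the error cannot in general be expected to tend to zero. They also observed that $\beta$ may round corners slightly. These two remarks raise the question of which singularities of the data are retained when $\beta>0$.

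The available regularity results say that $u$ is no worse than $z$. Caselles, Chambolle and Novaga [5] showed that no jumps are created (see also [7]). Łasica and Rybka [16] showed that $W^{1,1}$ regularity is inherited on convex domains, and Grochulska and Łasica [13] bounded $D^su$ by $D^sz$ for $d=1$. For $\beta=0$, inheritance of continuity and of Hölder or Lipschitz bounds is studied in [6, 18, 19]. For $\beta=0$ and $d=1$ one has $|Du_\alpha|\le|Dz|$ (see [9]), which implies $J(u_\alpha-z)\to0$ as $\alpha\to0$ for every $z\in BV$. Grunau and Gulyak [14] showed that an integral bound on the curvature of a graph does not exclude a Cantor part.

We prove that every $\beta>0$ removes a whole range of singularities, however small $\alpha$ is, and we find where this range ends. I am not aware of an earlier result which identifies this threshold. Call a compact set $K\subset\mathbb R$ **thin** if it is Lebesgue null and the lengths $\ell_j$ of the bounded components of $\mathbb R\setminus K$ satisfy

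$$\sum_j\ell_j^{1/3}<\infty. \tag{1.3}$$

Such sets occur in the work of Bates and Norton [4] on critical values of $C^3$ functions. For $\alpha,\beta>0$ and bounded $z$, the results are as follows.

- If $z\in BV(\Omega)$, then $D^su$ is carried by an $\mathcal H^{d-2/3}$-null set. Along almost every line it is carried by countably many thin sets (Theorem 2.3).
- Let $z=g+f\circ v$, with $g$ Lipschitz, $f$ of bounded variation, and $v$ of class $C^3$ without critical points near $\overline\Omega$. Then, for fixed $\beta$, $J(u_\alpha-z)\to0$ as $\alpha\to0$ if and only if $D^sf$ is carried in $v(\Omega)$ by countably many thin sets. We compute the limit for every such $z$ (Theorem 3.4).
- If $|z(x)-z(y)|\le L|x-y|^{1/3}$ in a ball and $L^3<162\,\alpha\beta^2$, then $u$ is $C^2$ in that ball. The number $162$ cannot be increased (Theorem 4.2 and Example 4.3).

Section 2 bounds the singular set. Section 3 gives a pointwise condition under which singularities persist, and derives the convergence result. Section 4 treats Hölder data. In Section 5 the results are applied to Cantor staircases, which shows that $d-\frac23$ is optimal.

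## 2 The Size of the Singular Set

The following assumptions are in force in all sections:

- $\Omega$ is a bounded Lipschitz domain in $\mathbb R^d$, $d\ge1$;
- $\alpha>0$, $\beta>0$ and $z\in L^\infty(\Omega)$.

The minimizer $u$ is unique, $\|u\|_\infty\le\|z\|_\infty$ by truncation, and

$$\int_\Omega(z-u)w\le\alpha\big(J_\beta(u+w)-J_\beta(u)\big)\qquad\text{for all }w\in BV(\Omega)\cap L^2(\Omega). \tag{2.1}$$

We use the theory of $BV$ functions as presented in [2]. In this section we also assume $z\in BV(\Omega)$.

The subgraph $F=\{(x,t)\in\Omega\times\mathbb R:\beta t<u(x)\}$ has perimeter $J_\beta(u)/\beta$. With respect to compactly supported perturbations it minimizes

$$E\mapsto\alpha P(E)+\int_E(\beta t-z(x))\,dx\,dt. \tag{2.2}$$

Indeed, on subgraphs the increments of (2.2) are those of (1.1) divided by $\beta$. Rearranging a competitor vertically into a subgraph does not increase its perimeter [12, Lemma 14.7]. Nor does it increase the second term, because the integrand increases with $t$.

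We need two classical facts. First, a local minimizer of perimeter plus the integral of a locally bounded function agrees, near each point of its reduced boundary, with one side of a $C^1$ hypersurface [17, Theorem 21.8]. Second, if $(\nu_x,\nu_t)$ is the inner normal of $F$ and $\pi(x,t)=x$, then [10, Section 4.1.5]

$$Du=\beta\,\pi_\#\big(\nu_x\,\mathcal H^d|_{\partial^*F}\big),\qquad dx=\pi_\#\big(|\nu_t|\,\mathcal H^d|_{\partial^*F}\big). \tag{2.3}$$

In particular, only points with $\nu_t=0$ contribute to $D^su$.

Fix a unit vector $e\in\mathbb R^d$. The part of $\partial^*F$ where $\nu_x\cdot e\ne0$ is covered by countably many boxes, called **charts**, in each of which

$$F=\{y>\phi(X)\},\qquad x=(x',y),\quad y=\pm x\cdot e,\quad X=(x',t)\in Q.$$

Here $Q\subset\mathbb R^d$ is an open cube and $\phi\in C^1(\overline Q)$. We take each chart relatively compact in a larger one. Put

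$$\psi:=\partial_t\phi,\qquad\Pi(X):=(x',\phi(X)).$$

Since $F$ is a subgraph, $\psi\ge0$. By (2.3), a Borel set $N$ satisfies

$$|e\cdot D^su|(N)=0\quad\text{if }\ \Pi^{-1}(N)\cap\{\psi=0\}\ \text{ is Lebesgue null in every chart.} \tag{2.4}$$

The first lemma shows that the mean curvature of the graph has bounded variation in the vertical direction.

**Lemma 2.1** *In each chart $\psi\in H^1(Q)$, and $\operatorname{div}(a\nabla\psi)=\mu$, where $a$ is a symmetric uniformly elliptic matrix with entries in $H^1(Q)\cap C(\overline Q)$ and $\mu$ is a finite measure. For every Borel set $U\subset\Omega$,*

$$|\alpha\mu+\beta\,dX|\big(\Pi^{-1}(U)\big)\le3|Dz|(U). \tag{2.5}$$

**Proof:** For almost every $x'$ the slice $z_{x'}=z(x',\cdot)$ has bounded variation. Let

$$H=\operatorname{div}\frac{\nabla\phi}{\sqrt{1+|\nabla\phi|^2}}.$$

Perturb $\phi$ in (2.2) by small positive and negative multiples of a nonnegative test function. This shows that $H$ is a bounded function and that

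$$z_{x'}(\phi(X)-)\le\alpha H(X)+\beta t\le z_{x'}(\phi(X)+)\quad\text{a.e.} \tag{2.6}$$

Difference quotients in the larger chart give $\phi\in H^2(Q)$. Let $a$ be the derivative of $\xi\mapsto\xi/\sqrt{1+|\xi|^2}$ at $\nabla\phi$. Then $H=\operatorname{tr}(aD^2\phi)$, and $\operatorname{div}(a\nabla\psi)=\partial_tH=:\mu$ in the sense of distributions.

For $h>0$ write $\Delta_h\phi(X)=\phi(x',t+h)-\phi(x',t)$, and likewise for $H$. By (2.6),

$$|\alpha\Delta_hH+\beta h|\le|Dz_{x'}|\big([\phi(x',t),\phi(x',t+h)]\big)\quad\text{a.e.} \tag{2.7}$$

Let $U$ be open, let $K\subset\Pi^{-1}(U)$ be compact, and take $h$ so small that the segments in (2.7) lie in $U$ for $X\in K$.

Consider first $K\cap\{\Delta_h\phi>0\}$. Fix $x'$ and $y$. By monotonicity, each of the conditions

$$\phi(x',t)<y\le\phi(x',t+h),\qquad\phi(x',t)\le y<\phi(x',t+h)$$

confines $t$ to an interval of length $h$. By Fubini's theorem, the integral of the left side of (2.7) over $K\cap\{\Delta_h\phi>0\}$ is at most $2h|Dz|(U)$.

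On $\{\Delta_h\phi=0\}$ the first and second derivatives of $\Delta_h\phi$ vanish almost everywhere. Hence $\Delta_hH=0$ there, and the left side of (2.7) equals $\beta h$. Using this for all rational $h$, we find for almost every $x'$ that if $\phi(x',\cdot)\equiv y$ on an interval of length $\tau$, then $\beta\tau\le|Dz_{x'}|(\{y\})$. Summation over these intervals and integration in $x'$ give

$$\beta\,|K\cap\{\Delta_h\phi=0\}|\le|Dz|(U).$$

Together the two cases yield $\int_K|\alpha h^{-1}\Delta_hH+\beta|\le3|Dz|(U)$. Letting $h\to0$ proves (2.5) for open $U$. The choice $U=\Omega$ shows that $\mu$ is a finite measure, and outer regularity gives (2.5) for Borel sets. □

Call a nonempty compact set $G\subset Q\cap\{\psi=0\}$ **admissible** if, for some $\Lambda$,

$$|\mu|(Q\cap B_r(X))\le\Lambda r^d\qquad\text{for all }X\in G,\ r>0.$$

The maximal function of $\mu$ is finite almost everywhere. Hence every Borel subset of $\{\psi=0\}$ is, up to a null set, a countable union of admissible sets.

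**Lemma 2.2** *Let $G$ be admissible and let $\delta(X)=\operatorname{dist}(X,G)$. Then*

$$\int_{Q\setminus G}\frac{\psi}{\delta^2}\,dX<\infty\qquad\text{and}\qquad\mu(G)=0. \tag{2.8}$$

**Proof:** We use the maximum principle, the $L^\infty$ estimates and the Harnack inequality for $\mathcal L=\operatorname{div}(a\nabla\,\cdot)$; see [11, Chapter 8]. Let $X_0\in G$ and $4r<\operatorname{dist}(G,\partial Q)$. Put $r_j=2^{1-j}r$ and $B_j=B_{r_j}(X_0)$ for $j\ge0$. Let $v_j\in\psi+H^1_0(B_j)$ solve $\mathcal Lv_j=0$. Then $0\le v_j\le\sup_{B_j}\psi$, so $v_j(X_0)\to0$.

The solution $g\in H^1_0(B_j)$ of $-\mathcal Lg=\operatorname{sgn}(\psi-v_j)$ satisfies $|g|\le Cr_j^2$. It is the limit in $H^1$ of test functions with the same bound. Therefore

$$\int_{B_j}|\psi-v_j|=\int_{B_j}a\nabla\psi\cdot\nabla g\le Cr_j^2|\mu|(B_j)\le C\Lambda r_j^{d+2}. \tag{2.9}$$

Since $\mathcal L(v_j-v_{j+1})=0$ in $B_{j+1}$, the local $L^1$–$L^\infty$ estimate gives $|v_j(X_0)-v_{j+1}(X_0)|\le C\Lambda r_j^2$. Summing, we get $v_0(X_0)\le C\Lambda r^2$. By the Harnack inequality, $v_0\le C\Lambda r^2$ on $B_r(X_0)$. With (2.9) for $j=0$ this yields

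$$\int_{B_r(X_0)}\psi\le C\Lambda r^{d+2}.$$

Every sufficiently small Whitney cube $W$ of $\mathbb R^d\setminus G$ lies in such a ball, with $r$ comparable to its diameter and to the values of $\delta$ on $W$. Hence $\int_W\psi/\delta^2\le C\Lambda|W|$. On the remaining cubes $\delta$ is bounded below. This proves the first assertion.

Choose smooth functions $0\le\eta_r\le1$ which equal $1$ on $G$, are supported in $\{\delta<r\}$, and satisfy $|D^k\eta_r|\le Cr^{-k}$ for $k=1,2$. Since $\psi=0$ on $G$,

$$\Big|\int\eta_r\,d\mu\Big|=\Big|\int\psi\operatorname{div}(a\nabla\eta_r)\Big|\le C\int_{\{0<\delta<r\}}\Big(\frac\psi{\delta^2}+\psi|\nabla a|^2\Big).$$

The right side tends to zero with $r$, so $\mu(G)=0$. □

**Theorem 2.3 (Size of the singular set)** *Let $z\in BV(\Omega)\cap L^\infty(\Omega)$ and $\alpha,\beta>0$.*

*(a) $D^su$ is carried by a Borel set $S$ with $\mathcal H^{d-2/3}(S)=0$.*

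*(b) For every unit vector $e$, the measure $e\cdot D^su$ is carried by a Borel set $S_e$ whose intersection with almost every line parallel to $e$ is a countable union of thin sets.*

*(c) If $|D^sz|$ vanishes on all $\mathcal H^{d-2/3}$-null sets, then $u\in W^{1,1}(\Omega)$.*

**Proof:** By (2.4), for (a) and (b) it suffices to consider one admissible set $G$ in one chart.

(a) We show that $\Pi(G)$ is $\mathcal H^{d-2/3}$-null after removal of a Lebesgue null subset of $G$. For small $h$ put

$$\varepsilon_h=h+\int_{\{0<\delta\le h\}}\frac\psi{\delta^2},\qquad r=h^3\sqrt{\varepsilon_h}.$$

By (2.8), $\varepsilon_h\to0$. Let $T_j=[jh,(j+1)h]$, and let $G_j$ be the set of $x'$ for which $\{x'\}\times T_j$ meets $G$. On $G_j$ put

$$\Psi_j(x')=\phi(x',(j+1)h)-\phi(x',jh).$$

Since $\delta\le h$ on $G_j\times T_j$, we have $\sum_j\int_{G_j}\Psi_j\le h^2\varepsilon_h$. Thus the set

$$Z_h=\bigcup_j\,\{x'\in G_j:\Psi_j(x')>r\}\times T_j$$

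has measure at most $\sqrt{\varepsilon_h}$.

The set $\Pi(G\setminus Z_h)$ lies within distance $r$ of $O(1/h)$ uniformly Lipschitz graphs $y=\phi(x',jh)$. It can be covered by $Ch^{-1}r^{1-d}$ balls of radius $r$. Its $(d-\frac23)$-dimensional Hausdorff content is therefore at most

$$Ch^{-1}r^{1/3}=C\varepsilon_h^{1/6}.$$

Choose $h_n\to0$ with $\sum_n\sqrt{\varepsilon_{h_n}}<\infty$. The sets $G\setminus\bigcup_{n\ge m}Z_{h_n}$, $m\ge1$, exhaust $G$ up to a null set. Their images have zero content and hence zero Hausdorff measure. Applying this to the $d$ coordinate directions proves (a).

(b) Let $G_{x'}=\{t:(x',t)\in G\}$. The section of $\Pi(G)$ over $x'$ is the compact set $K=\phi(x',G_{x'})$. It is null because $\psi=0$ on $G$. Since $\phi(x',\cdot)$ is continuous and monotone, each gap of $K$ has length

$$\ell_j=\int_{I_j}\psi\,dt\le|I_j|^2\int_{I_j}\frac\psi{\delta^2}\,dt,$$

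where the $I_j$ are distinct gaps of $G_{x'}$. Hölder's inequality gives

$$\sum_j\ell_j^{1/3}\le\Big(\sum_j|I_j|\Big)^{2/3}\Big(\sum_j\int_{I_j}\frac\psi{\delta^2}\,dt\Big)^{1/3}.$$

By (2.8) this is finite for almost every $x'$. Let $S_e$ be the union of the countably many sets $\Pi(G)$.

(c) The set $S$ in (a) is Lebesgue null, so the hypothesis gives $|Dz|(S)=0$. If $G\subset\Pi^{-1}(S)$ is admissible, then (2.8) and (2.5) give

$$\beta|G|=(\alpha\mu+\beta\,dX)(G)\le3|Dz|(S)=0.$$

By (2.4), $|D^su|(S)=0$. Hence $D^su=0$. □

## 3 Persistence and Convergence

We now show that singularities on the other side of the threshold survive. Throughout this section $\beta$ is fixed.

Let $\Lambda\ge1$. A pair $(x_0,z_0)\in\Omega\times\mathbb R$ is a **cubic point** of $z$ with constant $\Lambda$ if $B_{1/\Lambda}(x_0)\subset\Omega$ and there is a polynomial $\rho$ of degree at most two, with

$$\rho(x_0)=0,\qquad|\nabla\rho(x_0)|=1,\qquad\|D^2\rho\|\le\Lambda,$$

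such that almost everywhere in that ball

$$-\Lambda\big((z_0-z)_+^3+|x-x_0|^3\big)\le\rho\le\Lambda\big((z-z_0)_+^3+|x-x_0|^3\big). \tag{3.1}$$

Thus the graph of $z$ agrees with the vertical cylinder over $\{\rho=0\}$ up to an error of third order. Put $\kappa=\operatorname{div}(\nabla\rho/|\nabla\rho|)(x_0)$.

By (3.1), apart from a set of density zero at $x_0$, we have $z>z_0$ on the side to which $\nabla\rho(x_0)$ points and $z<z_0$ on the other side. In particular, if $z$ has an approximate limit $\tilde z(x_0)$, it equals $z_0$.

Let $C_\Lambda$ be the set of $x_0$ which occur in a cubic point with constant $\Lambda$. It is compact, since $|z_0|\le\|z\|_\infty$ and (3.1) passes to limits in $(x_0,z_0,\rho)$.

The next proof uses a barrier with infinite slope at the boundary, a device familiar from the minimal surface equation [11, Section 14.4].

**Theorem 3.1 (Persistence of cubic points)** *There is $\alpha_0=\alpha_0(d,\beta,\Lambda)>0$ with the following property. If $(x_0,z_0)$ is a cubic point of $z$ with constant $\Lambda$ and $\alpha\le\alpha_0$, then $(x_0,z_0+\alpha\kappa)$ is a cubic point of $u_\alpha$, with constant $64\Lambda^2$ and the same $\rho$. If $z\in BV(\Omega)$, then for $\alpha\le\alpha_0$*

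$$D^c(u_\alpha-z)=\frac\alpha{\alpha_0}\,D^c(u_{\alpha_0}-z)\qquad\text{on }C_\Lambda. \tag{3.2}$$

**Proof:** Assume $x_0=0$ and $z_0=0$. Set

$$\sigma=\rho-2\Lambda^2|x|^3,\qquad E=\{x\in B_{1/\Lambda}:\sigma>0\},\qquad\lambda=\tfrac14\Lambda^{-1/3}.$$

We have $\sigma<0$ on $\partial B_{1/\Lambda}$. Also, $\sigma$ and $\nabla\sigma$ have no common zero. Indeed, at such a zero

$$0=x\cdot\nabla\sigma-\sigma\le\tfrac12\Lambda|x|^2-4\Lambda^2|x|^3,$$

so $|x|\le1/(8\Lambda)$, and then $|\nabla\sigma|\ge1-\frac18-\frac6{64}>0$. Thus $E$ is relatively compact in $\Omega$ and has $C^2$ boundary. On $E$, (3.1) gives $z_+^3\ge\sigma/\Lambda+|x|^3$, and therefore

$$z\ge2\lambda\sigma^{1/3}+\tfrac12|x|. \tag{3.3}$$

Consider $b=\alpha\kappa+\lambda\sigma^{1/3}\in W^{1,1}(E)$. Its flux is

$$p=\frac{\nabla b}{\sqrt{|\nabla b|^2+\beta^2}}=\frac{\nabla\sigma}N,\qquad N=\sqrt{|\nabla\sigma|^2+k|\sigma|^{4/3}},\qquad k=\frac{9\beta^2}{\lambda^2}.$$

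The possible polynomials $\rho$ form a compact family. Hence $N$ is Lipschitz and bounded below on $\overline B_{1/\Lambda}$, with constants depending only on $d,\beta,\Lambda$. The field $p$ belongs to $C^1(\overline E)$ and equals the inner unit normal on $\partial E$. Moreover,

$$\operatorname{div}p=\frac{\Delta\sigma}N-\frac{D^2\sigma\,\nabla\sigma\cdot\nabla\sigma+\frac23k\sigma^{1/3}|\nabla\sigma|^2}{N^3}.$$

This equals $\kappa$ at the origin. Since $D^2\sigma$ is Lipschitz, $|\operatorname{div}p-\kappa|\le C(|x|+\sigma^{1/3})$ with $C=C(d,\beta,\Lambda)$. For $\alpha\le\alpha_0:=\lambda/C$, (3.3) gives

$$b-\alpha\operatorname{div}p\le z\quad\text{a.e. in }E. \tag{3.4}$$

Let $w=(b-u)_+$ in $E$ and $w=0$ elsewhere. Write $J_\beta(\cdot\,;E)$ for the functional on $E$, and use the inner trace of $w$ on $\partial E$. By convexity and the Gauss–Green formula,

$$J_\beta(\min(u,b);E)-J_\beta(b;E)\ge-\int_Ep\cdot Dw=\int_Ew\operatorname{div}p+\int_{\partial E}w.$$

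On the other hand,

$$J_\beta(u+w)-J_\beta(u)\le J_\beta(\max(u,b);E)-J_\beta(u;E)+\int_{\partial E}w.$$

Submodularity of the perimeter, applied to subgraphs, gives

$$J_\beta(\max(u,b);E)+J_\beta(\min(u,b);E)\le J_\beta(u;E)+J_\beta(b;E).$$

These three inequalities yield $J_\beta(u+w)-J_\beta(u)\le-\int_Ew\operatorname{div}p$. By (3.4) and (2.1),

$$\int_Ew^2\le\int_E(z+\alpha\operatorname{div}p-u)\,w\le0.$$

Thus $u\ge b$ in $E$, and so

$$\rho\le64\Lambda(u-\alpha\kappa)_+^3+2\Lambda^2|x|^3\quad\text{a.e. in }B_{1/\Lambda}.$$

Replacing $z,\rho$ by $-z,-\rho$ gives the other half of (3.1) for $u$.

It follows that $\tilde u_\alpha-\tilde z=(\alpha/\alpha_0)(\tilde u_{\alpha_0}-\tilde z)$ at every point of $C_\Lambda$ where the three approximate limits exist. The remaining points form a set which is $\sigma$-finite for $\mathcal H^{d-1}$. The Cantor part of a $BV$ function vanishes on such sets, and also on the set where its approximate limit is zero [2, Proposition 3.92]. This proves (3.2). □

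The next lemma turns information on the singular parts into a formula for the error.

**Lemma 3.2** *Let $z\in BV(\Omega)$, $\alpha_n\to0$ and $u_n=u_{\alpha_n}$. Let $D^sz=m_1+m_2$ with $m_1\perp m_2$, and let $\xi_n,\xi$ be the densities of $Du_n,Dz$ with respect to $\omega=dx+|m_1|$. Suppose that $m_2\perp Du_n$ for all $n$ and that*

$$|\xi_n|-|\xi_n-\xi|\to|\xi|\qquad|m_1|\text{-a.e.} \tag{3.5}$$

*Then $J(u_n-z)\to2|m_2|(\Omega)$.*

**Proof:** Comparison with $z$ in (1.1) gives $u_n\to z$ in $L^2$ and $J_\beta(u_n)\le J_\beta(z)$. By lower semicontinuity and convexity,

$$J_\beta(u_n)\to J_\beta(z),\qquad J_\beta(u_n)+J_\beta(z)-2J_\beta\big(\tfrac12(u_n+z)\big)\to0.$$

The singular parts contribute a nonnegative amount to the last expression. The integrand in (1.2) is strictly convex, so $\nabla u_n\to\nabla z$ in measure. Since $J_\beta-J$ is the integral of a bounded continuous function of the gradient, $J(u_n)\to J(z)$.

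We have also shown that (3.5) holds in $\omega$-measure. Its left side is dominated by $|\xi|$. Hence

$$J(u_n-z)=J(u_n)+|m_2|(\Omega)-\int\big(|\xi_n|-|\xi_n-\xi|\big)\,d\omega$$

tends to $J(z)+|m_2|(\Omega)-\int|\xi|\,d\omega=2|m_2|(\Omega)$. □

Thin sets and cubic points are connected by the following observation.

**Lemma 3.3** *Let $f$ be right continuous and of bounded variation on $\mathbb R$, and let $K$ be thin. For $(D^cf)_+$-almost every $y_0\in K$, the number $f_0=f(y_0)$ satisfies*

$$\operatorname{sgn}(y-y_0)\,(f(y)-f_0)\ge|y-y_0|^{1/3}\qquad\text{for all }y\text{ near }y_0. \tag{3.6}$$

**Proof:** Let $(a_j,b_j)$ be the gaps of $K$. Let $\tau$ be the finite measure which puts mass $\ell_j^{1/3}$ at $a_j$ and at $b_j$ for each $j$. Let $I$ be a closed interval with endpoints $y_0\in K$ and $y\in[\min K,\max K]$. Every gap which meets $I$ has an endpoint in $I$, and $K$ is null. Hence $|I|\le\tau(I)^3$.

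The measure $m=(D^cf)_+$ has no atoms and is singular to $\tau+(Df)_-$. On the line, the differentiation theorem for Radon measures holds for arbitrary intervals containing the point. So for $m$-almost every $y_0$ and all $y$ close to it,

$$\tau(I)+(Df)_-(I)\le m(I).$$

Therefore $\operatorname{sgn}(y-y_0)(f(y)-f(y_0))\ge m(I)-(Df)_-(I)\ge|I|^{1/3}$. □

Now consider data of the form

$$z=g+f\circ v, \tag{3.7}$$

where $g$ is Lipschitz, $f$ has finite total variation on $\mathbb R$, and $v$ is $C^3$ with $\nabla v\ne0$ in a neighborhood of $\overline\Omega$. For $d=1$ every $BV$ function has this form. With $\Gamma_y=\Omega\cap\{v=y\}$ we have

$$D^sz=\frac{\nabla v}{|\nabla v|}\int_{\mathbb R}\mathcal H^{d-1}|_{\Gamma_y}\;dD^sf(y). \tag{3.8}$$

Choose a countable union $A$ of thin sets for which $|D^sf|(A)$ is maximal; the union of a maximizing sequence will do. Then $|D^sf|(K\setminus A)=0$ for every thin $K$.

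**Theorem 3.4 (Limit of the error in $BV$)** *Let $z$ have the form (3.7), and fix $\beta>0$. Then*

$$\lim_{\alpha\to0}J(u_\alpha-z)=2\int_{\mathbb R\setminus A}\mathcal H^{d-1}(\Gamma_y)\;d|D^sf|(y). \tag{3.9}$$

*In particular, $u_\alpha\to z$ in the norm of $BV(\Omega)$ if and only if the restriction of $D^sf$ to $v(\Omega)$ is carried by countably many thin sets.*

**Proof:** Let $m_1$ be the restriction of $D^sz$ to $v^{-1}(A)$, and let $m_2=D^sz-m_1$. The right side of (3.9) is $2|m_2|(\Omega)$. We verify the hypotheses of Lemma 3.2 for an arbitrary sequence $\alpha_n\to0$.

Cover $\Omega$ by countably many closed balls $B$, each with a basis of unit vectors $e_1,\dots,e_d$ such that $e_i\cdot\nabla v\neq0$ on $B$. The measure $D^su_n$ is carried by the union of the sets $S_{e_i}$ of Theorem 2.3(b). On every segment in $B$ parallel to $e_i$ the function $v$ is bi-Lipschitz. Thinness is preserved by intersection with compact intervals and by bi-Lipschitz maps. So on almost every such segment, $v$ maps $S_{e_i}$ onto a countable union of thin sets. Since the sets $\Gamma_y\cap B$ are graphs of uniformly bounded slope in the direction $e_i$, (3.8) and Fubini's theorem give $|m_2|(S_{e_i}\cap B)=0$. Hence $m_2\perp Du_n$.

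It remains to prove (3.5). By the symmetry $z\mapsto-z$ it is enough to treat the positive part of $D^sf$. Suppose that (3.6) holds for some $y_0$ and $f_0$, and let $x_0\in\Gamma_{y_0}$ and $z_0=g(x_0)+f_0$. Near $x_0$,

$$(v-y_0)_+^{1/3}\le(z-z_0)_++\operatorname{Lip}(g)|x-x_0|,$$

and the same holds for the negative parts. Thus $(x_0,z_0)$ is a cubic point, with $\rho$ the second order Taylor polynomial of $(v-y_0)/|\nabla v(x_0)|$ at $x_0$.

By Lemma 3.3, the Cantor part of $m_1$ is therefore carried by $\bigcup_{\Lambda\in\mathbb N}C_\Lambda$. By (3.2), $\xi_n\to\xi$ almost everywhere for this part, which gives (3.5).

If $f$ jumps upwards at $y_0$, then (3.6) holds for every $f_0$ with $f(y_0-)<f_0<f(y_0+)$. By Theorem 3.1, at $\mathcal H^{d-1}$-almost every $x_0\in\Gamma_{y_0}$ the traces of $u_n$ satisfy

$$u_n^-\le g(x_0)+f_0+\alpha_n\kappa\le u_n^+$$

for every such $f_0$ and all sufficiently large $n$. Letting $f_0$ approach either end of its interval gives $\liminf(u_n^+-u_n^-)\ge z^+-z^-$. So on $\Gamma_{y_0}$ we have $\xi_n=\theta_n\xi$ with $\liminf\theta_n\ge1$, and (3.5) follows again. □

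## 4 A Sharp Threshold for Hölder Data

In this section $z$ need not have bounded variation. We assume that, in an open ball $B\subset\Omega$,

$$|z(x)-z(y)|\le L|x-y|^{1/3}. \tag{4.1}$$

The method is the doubling of variables with a concave modulus due to Ishii and Lions [15]. We use the reflection which reduces the estimate to one dimension, as in Andrews and Clutterbuck [3].

For $\gamma>0$ let $u^\gamma\in H^1(\Omega)$ minimize the sum of (1.1) and $\frac12\alpha\gamma\|\nabla u\|_{L^2}^2$. Then $|u^\gamma|\le\|z\|_\infty$. Smooth functions approximate $u$ in energy and (1.1) is strongly convex, so $u^\gamma\to u$ in $L^2$ as $\gamma\to0$. By the De Giorgi–Nash and Schauder theorems [11], $u^\gamma\in C^2(B)$ and

$$u^\gamma-\alpha\operatorname{tr}\big(\mathcal A(\nabla u^\gamma)D^2u^\gamma\big)-\alpha\gamma\Delta u^\gamma=z\quad\text{in }B, \tag{4.2}$$

where $\mathcal A(\xi)$ is the Hessian of $\sqrt{|\xi|^2+\beta^2}$.

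Let $\overline B_{2R}(x_0)\subset B$ and $0<r_0\le R\le1$. Put

$$\theta(x)=K|x-x_0|^2,\qquad K=(1+2\|z\|_\infty)/R^2.$$

For $\varphi\in C[0,r_0]\cap C^2(0,r_0)$ with $\varphi(0)=0$, consider

$$\Theta(x,y)=u^\gamma(x)-u^\gamma(y)-\varphi(|x-y|)-\theta(x)\qquad\text{on }\{|x-x_0|\le R,\ |x-y|\le r_0\}.$$

**Lemma 4.1** *For each $\varepsilon\in(0,1)$ there are constants $M_0$ and $C$, independent of $\gamma$, $x_0$, $r_0$ and $\varphi$, with the following property. Suppose that*

$$\varphi'\ge M_0,\qquad M_0\le-\varphi''\le\varphi'/r\qquad\text{on }(0,r_0), \tag{4.3}$$

*and that $\Theta\le0$ when $|x-y|=r_0$. If $\Theta$ has a positive maximum at $(x,y)$, then at $r=|x-y|\in(0,r_0)$*

$$\varphi+\theta(x)+4(1-\varepsilon)\alpha\beta^2\frac{|\varphi''|}{(\varphi')^3}\le Lr^{1/3}+C\Big(\frac{\theta(x)}{r(\varphi')^2}+\frac1{\varphi'}\Big). \tag{4.4}$$

**Proof:** By the choice of $K$ and the hypotheses, the maximum is interior and $x\ne y$. Put $e=(x-y)/r$ and $M=\varphi'(r)$. The gradients of $u^\gamma$ at $x$ and $y$ are $\xi_1=Me+\nabla\theta(x)$ and $\xi_2=Me$. For large $M_0$ we have $|\nabla\theta|\le M/2$.

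For any $d\times d$ matrices $P_1,P_2$, the second derivative test applied to their columns gives

$$\begin{aligned}&\operatorname{tr}\big(P_1P_1^TD^2u^\gamma(x)\big)-\operatorname{tr}\big(P_2P_2^TD^2u^\gamma(y)\big)\\&\qquad\le\varphi''\,|(P_1-P_2)^Te|^2+\frac Mr\,|(I-e\otimes e)(P_1-P_2)|^2+2K|P_1|^2,\end{aligned} \tag{4.5}$$

with the Frobenius norm. Let $O=I-2e\otimes e$. The choice $P_1=I$, $P_2=O$ gives

$$\Delta u^\gamma(x)-\Delta u^\gamma(y)\le4\varphi''+2Kd\le0$$

if $M_0\ge Kd$.

Next take $P_1=\mathcal A(\xi_1)^{1/2}$ and $P_2=\mathcal A(\xi_2)^{1/2}O$. With $w=\sqrt{|\xi|^2+\beta^2}$ and $\hat\xi=\xi/|\xi|$,

$$\mathcal A(\xi)^{1/2}=w^{-1/2}(I-\hat\xi\otimes\hat\xi)+\beta w^{-3/2}\,\hat\xi\otimes\hat\xi.$$

The derivative of this matrix is bounded by $C|\xi|^{-3/2}$, and $|\nabla\theta|^2=4K\theta$. Hence

$$P_1-P_2=2\beta(M^2+\beta^2)^{-3/4}\,e\otimes e+Z,\qquad|Z|^2\le\frac{C\theta(x)}{M^3},\qquad|P_1|^2\le\frac CM.$$

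For large $M_0$ it follows that

$$|(P_1-P_2)^Te|^2\ge4(1-\varepsilon)\beta^2M^{-3}-\frac2\varepsilon|Z|^2.$$

Since $|\varphi''|\le M/r$, the right side of (4.5) is at most

$$-4(1-\varepsilon)\beta^2\frac{|\varphi''|}{M^3}+C\Big(\frac{\theta(x)}{rM^2}+\frac1M\Big).$$

Now subtract (4.2) at $y$ from (4.2) at $x$, and use (4.1) and $u^\gamma(x)-u^\gamma(y)>\varphi(r)+\theta(x)$. □

**Theorem 4.2 (Classical solutions)** *Suppose that (4.1) holds in $B$ with*

$$L^3<162\,\alpha\beta^2. \tag{4.6}$$

*Then $u\in C^{2,1/3}_{\rm loc}(B)$. If $z$ is bounded and belongs to $C^{0,s}_{\rm loc}(\Omega)$ with $\frac13<s<1$, then $u\in C^{2,s}_{\rm loc}(\Omega)$ for all $\alpha,\beta>0$.*

**Proof:** We first obtain a Hölder exponent greater than $\frac13$. Since $27(1-q)/q^2=162$ at $q=\frac13$, we can choose $q\in(\frac13,\frac12)$ and $\varepsilon\in(0,1)$ with

$$L^3<27(1-\varepsilon)^3\alpha\beta^2\,\frac{1-q}{q^2}. \tag{4.7}$$

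Take $r_0=R$ and $\varphi(r)=Nr^q$. For large $N$, (4.3) holds and $\varphi(R)\ge2\|z\|_\infty$, so Lemma 4.1 applies. Also $r(\varphi')^2\ge q^2N^2$ and $1/\varphi'\le\varphi/(qN^2)$. For large $N$ the last term in (4.4) is thus at most $\theta(x)+\varepsilon\varphi$. A positive maximum of $\Theta$ would give

$$(1-\varepsilon)\Big(\varphi+\frac{4\alpha\beta^2(1-q)\,r}{q^2\varphi^2}\Big)\le Lr^{1/3}.$$

This contradicts (4.7), because $\varphi+4c/\varphi^2\ge3c^{1/3}$ for $c>0$. Hence $\Theta\le0$, and in particular

$$u^\gamma(x_0)-u^\gamma(y)\le N|x_0-y|^q\qquad\text{for }|x_0-y|\le R.$$

Varying $x_0$, we see that $u^\gamma$ is bounded in $C^{0,q}_{\rm loc}(B)$, uniformly in $\gamma$.

Next we prove a Lipschitz bound. Now let $N\ge1$ be a uniform bound for the $C^{0,q}$ seminorms on $\overline B_{2R}(x_0)$, and take

$$\varphi(r)=2Nr_0^q\big(\tau-\tfrac14\tau^{1+q}\big),\qquad\tau=r/r_0.$$

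Then $\varphi(r_0)\ge Nr_0^q$, and

$$Nr_0^{q-1}\le\varphi'\le2Nr_0^{q-1},\qquad\frac{\tau^q\varphi'}{9r}\le-\varphi''\le\frac{\varphi'}r.$$

So Lemma 4.1 applies for small $r_0$. At a positive maximum, $\theta(x)\le Nr^q=Nr_0^q\tau^q$. Multiply (4.4) by $r(\varphi')^2\tau^{-q}$ and use $r\tau^{-q}\le r_0$. The result is

$$\tfrac49(1-\varepsilon)\alpha\beta^2\le4LN^2r_0^{2q-2/3}+3CNr_0^q.$$

Since $q>\frac13$, this fails for a sufficiently small $r_0$ independent of $\gamma$. For that $r_0$ we have $\Theta\le0$, whence $|\nabla u^\gamma(x_0)|\le2Nr_0^{q-1}$. The bound is locally uniform in $x_0$.

Thus $u$ is locally Lipschitz in $B$. Its Euler–Lagrange equation is then locally uniformly elliptic, and the De Giorgi–Nash and Schauder theorems give $u\in C^{2,1/3}_{\rm loc}(B)$.

If $z\in C^{0,s}_{\rm loc}$ with $s>\frac13$, then (4.6) holds on small balls about each point. The Schauder theorem then gives $u\in C^{2,s}_{\rm loc}$. □

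**Example 4.3** *The constant in (4.6) cannot be increased.* Let $\Omega=(-1,1)^d$ and $c^3=12\alpha\beta^2$. Choose a function $U$ on $[-1,1]$ which equals $cy^{1/3}$ near $0$ (with the real cube root), is smooth away from $0$, and is constant near $\pm1$. Its flux $p=U'/\sqrt{(U')^2+\beta^2}$ is of class $C^1$ and vanishes at $\pm1$. Near $0$,

$$p(y)=\big(1+9\beta^2c^{-2}|y|^{4/3}\big)^{-1/2}.$$

By convexity, $u(x)=U(x_1)$ is the minimizer for the datum $z(x)=U(x_1)-\alpha p'(x_1)$. Up to a Lipschitz function, this datum equals

$$\Big(c+\frac{6\alpha\beta^2}{c^2}\Big)x_1^{1/3}=\frac32c\,x_1^{1/3}$$

near the origin. The $C^{0,1/3}$ seminorm of the cube root is $2^{2/3}$, and $(2^{2/3}\cdot\frac32c)^3=162\,\alpha\beta^2$. So whenever $L^3>162\,\alpha\beta^2$, (4.1) holds in a small ball about the origin. In that ball $u$ is not Hölder continuous with any exponent greater than $\frac13$.

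## 5 Some Examples

We illustrate the threshold with Cantor staircases. For $0<\vartheta<\frac12$ let $K_\vartheta\subset[0,1]$ be the Cantor set obtained by keeping, at each step, the two end intervals of relative length $\vartheta$. Its staircase $f_\vartheta$ is Hölder continuous with exponent

$$s=\frac{\log2}{\log(1/\vartheta)}.$$

Let $z=g+f_\vartheta\circ v$ be as in (3.7), with $v(\Omega)\cap K_\vartheta\ne\emptyset$. Then $D^sz\ne0$, and by (3.8)

$$|D^sz|(B_r)\le Cr^{d-1+s}\qquad\text{for every ball }B_r. \tag{5.1}$$

For each $n\ge0$ the set $K_\vartheta$ has $2^n$ gaps of length $(1-2\vartheta)\vartheta^n$. It is therefore thin exactly when $\vartheta<\frac18$, that is, when $s<\frac13$.

**Example 5.1** Let $\vartheta\ge\frac18$. By (5.1) and Theorem 2.3(c), $u\in W^{1,1}(\Omega)$ for all $\alpha,\beta>0$. For fixed $\beta$, Lemma 3.2 with $m_1=0$ gives

$$J(u_\alpha-z)\to2|D^sz|(\Omega)>0\qquad\text{as }\alpha\to0.$$

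If $\vartheta>\frac18$, Theorem 4.2 gives $u\in C^{2,s}_{\rm loc}(\Omega)$. In particular, every choice of $\alpha,\beta>0$ turns the middle thirds staircase into a $C^2$ function. For $\beta=0$, by contrast, this signal is recovered in the $BV$ norm as $\alpha\to0$.

**Example 5.2** Let $\vartheta<\frac18$. Theorem 3.4 gives $J(u_\alpha-z)\to0$. So for small $\alpha$ the measures $D^su_\alpha$ and $D^sz$ are not mutually singular. By (5.1), $D^su_\alpha$ is then not carried by any $\mathcal H^{d-1+s}$-null set. Since $s$ can be arbitrarily close to $\frac13$, the exponent $d-\frac23$ in Theorem 2.3 cannot be lowered in any dimension.

For $d\ge2$ and $BV$ data not of the form (3.7), Theorem 2.3 gives a necessary condition for a Cantor part to survive, and Theorem 3.1 gives a sufficient one. I have not obtained a single necessary and sufficient condition in that generality.
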